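\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\title[Optimality at infinity without subdifferential calculus]
{Optimality conditions and weak sharp minima at infinity without subdifferential calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kim, Nguyen and Pham used subdifferentials at infinity to obtain a necessary optimality condition, coercivity, weak sharp minima and stability for problems with an unbounded feasible set. We give a short proof of these theorems under their original hypotheses. All of them follow from minimizing one explicit function and computing its gradient. Only the definitions and compactness are used; no variational principle, extremal principle or sum rule is invoked.
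\end{abstract}

\maketitle

\section{Introduction}

A lower semi-continuous function $f \colon \R^n \to \R \cup \{+\infty\}$ may be bounded from below on a closed set $\Omega$ without having a minimizer there. Fermat's rule is then unavailable, and one looks for a substitute at infinity. Such conditions were found by Pham \cite{Pham} for polynomial problems, and by Nguyen and Pham \cite{NP} in terms of Clarke's constructions.

Kim, Nguyen and Pham \cite{KNP} introduced the limiting normal cone $N_\Omega(\infty)$ and the limiting and singular subdifferentials $\partial f(\infty)$ and $\partial^\infty f(\infty)$. Their main theorem \cite[Theorem~6.1]{KNP} says that, under a qualification condition,
\begin{equation}\label{E1}
0 \in \partial f(\infty) + N_\Omega(\infty)
\end{equation}
whenever the infimum is finite and not attained. Their other two theorems \cite[Theorems~6.4 and~6.5]{KNP} strengthen this: if \eqref{E1} fails, then $f$ is coercive on $\Omega$, the problem has weak sharp minima at infinity, and its solution set is stable under small linear perturbations.

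The proofs in \cite{KNP} apply Ekeland's variational principle \cite{Ekeland} twice. They also need the limiting sum rule for lower semi-continuous functions \cite[Theorem~2.19]{M2018}, which rests on the extremal principle, as well as representation formulas and a sum rule at infinity \cite[Propositions~3.5, 4.4 and~4.9]{KNP}. The directional theory of Kien, Tuyen and Nghi \cite{KTN} uses the same tools. Cuong and Kruger \cite{CK} and Cuong, Kruger and Thao \cite{CKT} obtain multiplier rules for minimizing sequences, also in infinite dimensions, from a sequential extremal principle. That principle is derived from a separation theorem, whose proof again uses Ekeland's principle and sum rules. Lara, Tuyen and Nghi \cite{LTN} obtain weak sharp minima at infinity and stability from a different hypothesis, by asymptotic analysis.

Our approach is to apply Mordukhovich's method of metric approximations \cite{M1976} directly at infinity. The method minimizes the Euclidean distance between points of disjoint sets plus a quadratic term, and is familiar from the proof of the finite-dimensional extremal principle \cite[Theorem~2.8]{M2006}. The idea of separating sets along unbounded sequences appears in \cite{CK, CKT}. What we add is a choice of scale: the quadratic term is centered at a remote point $a \in \Omega$ and has weight $1/\|a\|$. With this weight, a single computation yields linear growth of $f$ on $\Omega$ whenever \eqref{E1} fails, and the intermediate theory is no longer needed.

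\subsection*{Contributions}
The results below are those of \cite{KNP} or follow from them; the contribution is their proof.
\begin{itemize}
\item We show from the definitions that \eqref{E1} holds as soon as $f(a_k) = o(\|a_k\|)$ along some sequence $a_k \in \Omega$ tending to infinity. The normals to the epigraph that arise are unit vectors, so there is no need to distinguish bounded from unbounded multipliers.
\item We deduce all assertions of \cite[Theorems~6.1, 6.4 and~6.5]{KNP} from this fact and the Weierstrass theorem.
\end{itemize}

Section~\ref{S2} contains the definitions. The main argument is given in Section~\ref{S3}, and the three theorems are derived in Section~\ref{S4}.

\section{Preliminaries}\label{S2}

\subsection{Notation}
All norms are Euclidean, including the norm on $\R^n \times \R$. The closed ball of radius $R$ about the origin is $\B_R$, and $x \to \infty$ means $\|x\| \to \infty$. For $f \colon \R^n \to \R \cup \{+\infty\}$ we write
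\[
\dom f := \{x \mid f(x) < +\infty\}, \qquad
\epi f := \{(x,r) \in \R^n \times \R \mid f(x) \le r\}.
\]
The set $\epi f$ is closed when $f$ is lower semi-continuous. We call $f$ \emph{coercive} on $\Omega$ if $f(x) \to +\infty$ as $x \to \infty$ in $\Omega$. For a set-valued map $S$, the set $\Limsup_{u \to 0} S(u)$ consists of all limits of sequences $x_k \in S(u_k)$ with $u_k \to 0$.

\subsection{Normal cones and subdifferentials at infinity}
The \emph{regular normal cone} $\widehat N_C(z)$ to a set $C \subset \R^m$ at $z \in C$ is the set of all $\xi \in \R^m$ such that
\[
\langle \xi, z' - z \rangle \le o(\|z' - z\|) \quad \text{as } z' \to z \text{ in } C.
\]

\begin{definition}[{\cite[Definitions~3.1 and~4.1]{KNP}}]\label{D}
Suppose that $\Omega \subset \R^n$ and $\dom f$ are unbounded.
\begin{enumerate}[{\rm (i)}]
\item $N_\Omega(\infty)$ is the cone of all limits of sequences $\xi_k \in \widehat N_\Omega(y_k)$, where $y_k \in \Omega$ and $y_k \to \infty$.
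\item Let $\mathcal N$ be the cone of all limits of sequences $\xi_k \in \widehat N_{\epi f}(x_k,r_k)$, where $(x_k,r_k) \in \epi f$ and $x_k \to \infty$. Then
\[
\partial f(\infty) := \{u \mid (u,-1) \in \mathcal N\}, \qquad
\partial^\infty f(\infty) := \{u \mid (u,0) \in \mathcal N\}.
\]
\end{enumerate}
\end{definition}

The only property of normals that we need is the classical first order condition.

\begin{lemma}\label{L}
If $z \in C$ minimizes $\varphi \colon \R^m \to \R$ on $C$ and $\varphi$ is differentiable at $z$, then $-\nabla\varphi(z) \in \widehat N_C(z)$.
\end{lemma}

\begin{proof}
For $z' \in C$ we have $0 \le \varphi(z') - \varphi(z) = \langle \nabla\varphi(z), z' - z \rangle + o(\|z' - z\|)$.
\end{proof}

\section{Growth at infinity}\label{S3}

From now on $f \colon \R^n \to \R \cup \{+\infty\}$ is lower semi-continuous, $\Omega \subset \R^n$ is closed, and the standing hypotheses of \cite[Section~6]{KNP} are in force:
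\begin{enumerate}
\item[(A1)] the set $\dom f \cap \Omega$ is unbounded;
\item[(A2)] $\partial^\infty f(\infty) \cap \big({-N_\Omega(\infty)}\big) = \{0\}$;
\item[(A3)] $f_* := \inf_{x \in \Omega} f(x)$ is finite.
\end{enumerate}

\begin{proposition}[sublinear growth]\label{P}
If there are points $a_k \in \Omega$ with $a_k \to \infty$ and $f(a_k)/\|a_k\| \to 0$, then $0 \in \partial f(\infty) + N_\Omega(\infty)$.
\end{proposition}

\begin{proof}
We may assume that $a_k \ne 0$ and $f(a_k) < +\infty$ for all $k$. Adding a constant to $f$ does not change $\mathcal N$, so by (A3) we may also assume that $f > 0$ on $\Omega$. The function
\[
\Phi_k(x,r,y) := \|(x - y, r)\| + \frac{\|y - a_k\|^2}{\|a_k\|}
\]
is continuous and has bounded sublevel sets. Hence it has a minimizer $(x_k,r_k,y_k)$ on the nonempty closed set $(\epi f) \times \Omega$. Put $\rho_k := \|(x_k - y_k, r_k)\|$. Comparison with the point $(a_k, f(a_k), a_k)$ gives
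\begin{equation}\label{E2}
\frac{\rho_k}{\|a_k\|} + \left(\frac{\|y_k - a_k\|}{\|a_k\|}\right)^2
\le \frac{f(a_k)}{\|a_k\|} \longrightarrow 0.
\end{equation}
Thus $x_k$ and $y_k$ are both of the form $a_k + o(\|a_k\|)$, and so they tend to infinity.

We have $r_k \ge 0$, since otherwise replacing $r_k$ by $0$ would keep the point feasible and decrease $\Phi_k$. We also have $\rho_k > 0$, since otherwise $x_k = y_k \in \Omega$ and $f(x_k) \le r_k = 0$. In particular, $\Phi_k$ is differentiable at $(x_k,r_k,y_k)$. Lemma~\ref{L}, applied once in the variables $(x,r)$ and once in the variable $y$, yields
\[
(u_k, -t_k) := \frac{(y_k - x_k, -r_k)}{\rho_k} \in \widehat N_{\epi f}(x_k,r_k),
\qquad
-u_k - \frac{2(y_k - a_k)}{\|a_k\|} \in \widehat N_\Omega(y_k).
\]

A subsequence of the unit vectors $(u_k,-t_k)$ converges to a unit vector $(u,-t)$ with $t \ge 0$. By \eqref{E2} and Definition~\ref{D},
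\[
(u,-t) \in \mathcal N \quad \text{and} \quad {-u} \in N_\Omega(\infty).
\]
If $t = 0$, then $u$ is a unit vector in $\partial^\infty f(\infty) \cap (-N_\Omega(\infty))$, contrary to (A2). Therefore $t > 0$, and $0 = u/t + (-u/t) \in \partial f(\infty) + N_\Omega(\infty)$.
\end{proof}

\begin{remark}
If $a_k/\|a_k\| \to d$, then \eqref{E2} shows that $x_k/\|x_k\| \to d$ and $y_k/\|y_k\| \to d$. So the same proof works when the normal cone and subdifferentials, both in (A2) and in the conclusion, are replaced by their counterparts in the direction $d$ from \cite[Definitions~3.1 and~3.3]{KTN}.
\end{remark}

The contrapositive of Proposition~\ref{P} is a growth estimate. It is a relative of the known principle that the Palais--Smale condition forces a function bounded from below to be coercive; see \cite{MM} and its references.

\begin{corollary}[linear growth]\label{C}
If $0 \notin \partial f(\infty) + N_\Omega(\infty)$, then there are $c > 0$ and $R > 0$ such that
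\begin{equation}\label{E3}
f(x) - f_* \ge 2c\|x\| \quad \text{for all } x \in \Omega \setminus \B_R.
\end{equation}
\end{corollary}

\begin{proof}
Otherwise there are $a_k \in \Omega$ with $\|a_k\| > k$ and $0 \le f(a_k) - f_* < \|a_k\|/k$, and Proposition~\ref{P} gives a contradiction.
\end{proof}

\section{Applications in optimization}\label{S4}

We keep the hypotheses (A1)--(A3). For $u \in \R^n$, let $\Sol(u)$ be the set of minimizers on $\Omega$ of
\[
f_u(x) := f(x) - \langle u, x \rangle,
\]
and write $\Sol := \Sol(0)$. The remaining arguments are standard consequences of linear growth; compare \cite{KNP, LTN}. We use the Weierstrass theorem in the following form: if a lower semi-continuous function $\R^n \to \R \cup \{+\infty\}$ is coercive on $\Omega$ and finite at some point of $\Omega$, then its infimum on $\Omega$ is finite and its minimizers on $\Omega$ form a nonempty compact set.

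\subsection{Optimality conditions at infinity}

\begin{theorem}[{\cite[Theorem~6.1]{KNP}}]
If $\Sol$ is empty, then $0 \in \partial f(\infty) + N_\Omega(\infty)$.
\end{theorem}

\begin{proof}
If the inclusion fails, then $f$ is coercive on $\Omega$ by \eqref{E3}, and so $\Sol \ne \emptyset$ by the Weierstrass theorem.
\end{proof}

\subsection{Coercivity and weak sharp minima at infinity}

\begin{theorem}[{\cite[Theorem~6.4]{KNP}}]
If $0 \notin \partial f(\infty) + N_\Omega(\infty)$, then
\begin{enumerate}[{\rm (i)}]
\item $\Sol$ is nonempty and compact;
\item for some $c > 0$ and $R > 0$,
\[
f(x) - f_* \ge c \dist(x,\Sol) \quad \text{for all } x \in \Omega \setminus \B_R;
\]
\item $f$ is coercive on $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c$ and $R$ from Corollary~\ref{C}. The estimate \eqref{E3} gives (iii), and hence (i). It also shows that $\Sol \subset \B_R$. For $x \in \Omega \setminus \B_R$ we therefore have
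\[
c \dist(x,\Sol) \le c(\|x\| + R) \le 2c\|x\| \le f(x) - f_*,
\]
which is (ii).
\end{proof}

\subsection{Stability}

\begin{theorem}[{\cite[Theorem~6.5]{KNP}}]
If $0 \notin \partial f(\infty) + N_\Omega(\infty)$, then there is $\epsilon > 0$ such that
\begin{enumerate}[{\rm (i)}]
\item $\inf_{x \in \Omega} f_u(x) > -\infty$ for every $u \in \B_\epsilon$;
\item $\Sol(u)$ is nonempty and compact for every $u \in \B_\epsilon$;
\item $\Limsup_{u \to 0} \Sol(u) \subset \Sol(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c$ and $R$ from Corollary~\ref{C} and put $\epsilon := c$. For $u \in \B_\epsilon$, the estimate \eqref{E3} gives $f_u(x) \ge f_* + c\|x\|$ on $\Omega \setminus \B_R$. Thus $f_u$ is coercive on $\Omega$, and the Weierstrass theorem yields (i) and (ii).

For (iii), let $u_k \to 0$ and $x_k \in \Sol(u_k)$ with $x_k \to \overline x$. Then $\overline x \in \Omega$. Fix $z \in \Sol(0)$. The inequality $f_{u_k}(x_k) \le f_{u_k}(z)$ reads
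\[
f(x_k) \le f_* + \langle u_k, x_k - z \rangle.
\]
By lower semi-continuity $f(\overline x) \le f_*$, that is, $\overline x \in \Sol(0)$.
\end{proof}

\end{document}
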